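# Sampling for Data Freshness: A Short Proof of Threshold Optimality for Non-decreasing Age Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Cyr showed that a deterministic or randomized threshold sampler minimizes the time average of a non-decreasing function of the age of information, with or without a sampling rate constraint, in continuous or discrete time. We give a short proof under their assumptions: a FIFO queue with i.i.d. service times of finite positive mean, causal policies with regenerative inter-sampling times, and a finite optimal value. The proof writes the expected penalty between two deliveries as the integral of a fixed non-decreasing function against a tail probability. This probability lies between the service time tail and one, and a threshold policy attains the better bound at every point. No Bellman equation, convex program, or duality theorem is needed. The discrete-time results follow by taking the penalty to be a step function. The proof also shows that randomization is never necessary in continuous time.

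## I. Introduction

A receiver that tracks a remote source is only as well informed as its newest sample allows. If that sample was generated at time $U_t$, the *age of information* at time $t$ is $\Delta_t=t-U_t$ [1]. The harm caused by stale data is commonly modeled by a non-decreasing penalty $p(\Delta_t)$. When service times are random, the average penalty can sometimes be reduced by leaving the server idle for a while after a delivery [2], [3].

Sun and Cyr [4, Theorems 1–4] determined how long to wait: until the expected penalty at the next delivery reaches a threshold. Without a rate constraint, this threshold equals the optimal average penalty. With a binding constraint, the threshold and a tie-breaking probability are tuned to meet the allowed rate.

This paper gives a simpler proof of these four theorems, under the assumptions listed in Section III. Its contributions are the following:

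- We reduce the optimization to minimizing a linear function over an interval. Exchanging two identically distributed service times turns the expected penalty of one cycle into $\int_0^\infty g(t)\Pr[X>t]\,dt$. Here $Y$ is a service time, $g(t)=\mathbb E[p(t+Y)]$, and $X$ is the time between two service starts. The bounds $\Pr[Y>t]\le\Pr[X>t]\le1$ then give one inequality that settles both the constrained and the unconstrained problem.
- We obtain the discrete-time theorems as special cases of the continuous-time ones.
- We show that a binding constraint in continuous time is met optimally by a deterministic rule that does not involve $p$. This rule also covers a boundary case in which the randomization formula of [4] is undefined.

Section II reviews earlier proofs, and Section III sets up the problem. The theorems are stated in Section IV and proved in Section V. Section VI concludes.

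## II. Related Work

Water-filling waiting rules for the linear penalty appear in [2], [3], and non-negative non-linear penalties were treated in [3]. Later work extended threshold optimality to unreliable channels with two-way delay [5] and to non-monotonic penalties [6]. Both papers solve a Bellman equation, and [5] also proves strong duality. Recent studies of preemption [7] and of joint sampling and transmission constraints [8] use optimality equations or Lagrangian relaxation. We do not treat these richer models.

The closest work is [4] itself. Its proof first removes queueing and rewrites the objective as a ratio. It then uses *(i)* a version of Dinkelbach's method for Markov decision processes (Lemma 3 there), *(ii)* a sufficient statistic to decompose a Lagrangian (Lemma 4), *(iii)* one-sided derivatives to solve a convex program (Lemma 5), *(iv)* a geometric multiplier to close the duality gap (Theorem 5), and *(v)* a separate integer optimization for discrete time (Lemma 7). Below, the pointwise bound of Lemma 1 and the one-line comparison (13) replace *(i)*–*(iv)*, and *(v)* is not needed. Our other two lemmas only convert per-cycle expectations into time averages.

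Several ingredients are borrowed. Subtracting a multiple of the cycle length from the cycle cost is Dinkelbach's idea [9], and the function $\psi$ below is an integral form of the function whose zero gives the threshold in [4], [5]. Measuring age from the start of service reflects the observation in [3] that a sample should not wait in the queue. The coverage probability in Lemma 1 is a one-cycle form of the formula of Inoue et al. [10], which expresses the age distribution through the delay and peak age distributions. Pointwise minimization over bounded weights is the classical argument behind the Neyman–Pearson lemma and the bathtub principle [11, Theorem 1.14].

## III. Model and Formulation

### A. System Model

Samples are generated at times $0=S_0\le S_1\le\cdots$ and pass through a single-server FIFO queue. Their service times $Y_0,Y_1,\ldots$ are i.i.d. copies of $Y\ge0$, with $\mu=\mathbb E[Y]\in(0,\infty)$ and $\bar F(t)=\Pr[Y>t]$. Sample $i$ begins service at $B_i$ and is delivered at $D_i$, where

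$$B_0=0,\qquad D_i=B_i+Y_i,\qquad B_{i+1}=\max\{S_{i+1},D_i\}.$$

The age is $\Delta_t=t-S_i$ for $D_i\le t<D_{i+1}$. Before $D_0$ it is $\delta+t$, for a constant $\delta\ge0$.

The penalty $p:[0,\infty)\to\mathbb R$ is non-decreasing. It may be negative, discontinuous, or unbounded above.

### B. Formulation of the Optimal Sampling Problem

As in [4], $\Pi$ is the set of possibly randomized policies $\pi=(S_1,S_2,\ldots)$ with two properties:

- *Causality.* Decisions use only the past and present state of the server. We need only the consequence that $Y_i$ is independent of $(S_0,\ldots,S_i,Y_0,\ldots,Y_{i-1})$.
- *Regeneration.* There are almost surely finite random indices $0\le k_1<k_2<\cdots$ that cut the inter-sampling times after $k_1$ into i.i.d. cycles. They satisfy $\mathbb E[S_{k_1}]<\infty$, $\mathbb E[k_2-k_1]<\infty$, and $0<\mathbb E[S_{k_2}-S_{k_1}]<\infty$.

Let $f_{\max}\in(0,\infty]$ be the largest allowed sampling rate, and put $m=1/f_{\max}$. The problem is to minimize, over $\pi\in\Pi$,

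$$J(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\!\left[\int_0^Tp(\Delta_t)\,dt\right]\quad\text{subject to}\quad\liminf_{n\to\infty}\frac{\mathbb E[S_n]}{n}\ge m.\tag{1}$$

Following [4], we assume that the optimal value is finite. All assumptions of this section are in force in the theorems below.

## IV. Main Results: Optimal Sampling Policies

Define the non-decreasing functions

$$g(t)=\mathbb E[p(t+Y)],\qquad L(w)=\mathbb E[\max\{Y,w\}],$$

$$a(\beta)=\inf\{t\ge0:g(t)\ge\beta\},\qquad b(\beta)=\inf\{t\ge0:g(t)>\beta\},$$

with $\inf\emptyset=\infty$ and $L(\infty)=\infty$. Call $\beta\in\mathbb R$ *admissible* if $a(\beta)<\infty$. For admissible $\beta$, a *$\beta$-threshold policy* is a policy of the form

$$S_{i+1}=S_i+\max\{Y_i,W_i\},\qquad a(\beta)\le W_i\le b(\beta),\tag{2}$$

where the levels $W_i$ are i.i.d., have finite mean, and are independent of the service times. Such a policy belongs to $\Pi$ and never queues a sample. We write $\pi_\beta$ for the policy with $W_i\equiv a(\beta)$.

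Since $g$ is non-decreasing, the choices $W_i=a(\beta)$ and $W_i=b(\beta)$ give, respectively, the sampling times

$$\inf\{t\ge D_i:g(t-S_i)\ge\beta\}\quad\text{and}\quad\inf\{t\ge D_i:g(t-S_i)>\beta\}.$$

These are the times $T_{i,\min}(\beta)$ and $T_{i,\max}(\beta)$ of [4].

### A. Continuous-time Sampling without Rate Constraint

**Theorem 1** ([4, Theorem 1]). *Exactly one admissible $\beta$, denoted by $\beta_0$, satisfies*

$$\beta=\frac{\mathbb E\big[\int_{D_i}^{D_{i+1}}p(\Delta_t)\,dt\big]}{\mathbb E[D_{i+1}-D_i]}\quad\text{under }\pi_\beta.\tag{3}$$

*Moreover, $J(\pi_{\beta_0})=\beta_0\le J(\pi)$ for every $\pi\in\Pi$.*

### B. Continuous-time Sampling with Rate Constraint

**Theorem 2** ([4, Theorem 2], with part (b) added). *If $L(a(\beta_0))>m$, then $\pi_{\beta_0}$ solves (1). Otherwise, there exists $\beta$ such that*

$$L(a(\beta))\le m\le L(b(\beta)).\tag{4}$$

*For any such $\beta$, every $\beta$-threshold policy with mean inter-sampling time $m$ solves (1). In particular, the following policies are optimal in this case:*

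*(a) If $b(\beta)<\infty$, take $W_i=a(\beta)$ with probability $\lambda$ and $W_i=b(\beta)$ with probability $1-\lambda$, where*

$$\lambda=\frac{L(b(\beta))-m}{L(b(\beta))-L(a(\beta))}.\tag{5}$$

*If the denominator is zero, any $\lambda\in[0,1]$ may be used.*

*(b) Take $W_i\equiv u$, where $u\ge0$ is any solution of $L(u)=m$. Such a solution exists.*

The deterministic rule in (b) was obtained in [4, Corollary 3] for strictly increasing $g$. Here it holds without that condition, and it remains valid when $b(\beta)=\infty$, where (5) is undefined. That case does occur. For $Y\equiv1$, $p(t)=\mathbf 1_{\{t>3\}}$, and $m=4$, the only solution of (4) is $\beta=1$, and $b(1)=\infty$. Part (b) says to sample every four time units.

### C. Discrete-time Sampling

In discrete time, $\delta$, the $Y_i$, and the $S_i$ are integers. The objective in (1) becomes $\limsup_{n\to\infty}\frac1n\mathbb E[\sum_{t=1}^np(\Delta_t)]$, and its optimal value is again assumed finite.

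**Theorem 3** ([4, Theorems 3 and 4]). *Theorems 1 and 2 hold in discrete time with the following changes. The infima defining $a$ and $b$ range over the non-negative integers. The integral in (3) becomes $\sum_{t=D_i}^{D_{i+1}-1}p(\Delta_t)$. In part (b), $W_i$ takes values in $\{\lfloor u\rfloor,\lceil u\rceil\}$ and has mean $u$.*

## V. Proofs of the Main Results

Adding a constant to $p$ shifts $J$, $g$, and the thresholds by that constant and leaves the policies unchanged. We may therefore subtract $p(0)$ and assume that $p\ge0$. We use the convention $0\cdot\infty=0$.

Beyond basic integration theory, we use two textbook facts [12] about the partial sums $R_n$ of i.i.d. non-negative variables with mean $r\in(0,\infty)$. The law of large numbers gives $R_n/n\to r$ almost surely and in $L^1$. The elementary renewal theorem gives $T^{-1}\sum_{n\ge0}\Pr[R_n\le T]\to1/r$ as $T\to\infty$.

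### A. A Pointwise Bound for One Cycle

For admissible $\beta$, define

$$\psi(\beta)=\int_0^\infty\min\big\{g(t)-\beta,\ (g(t)-\beta)\bar F(t)\big\}\,dt.\tag{6}$$

The integrand is at least $-|\beta|$ and is non-negative for $t>a(\beta)$. Hence $\psi(\beta)\in(-\infty,\infty]$ is well defined. It is non-increasing in $\beta$.

**Lemma 1.** *Let $Y$ and $Y'$ both have the service time distribution. Let $X\ge Y$ have finite mean and be independent of $Y'$. For every admissible $\beta$,*

$$\mathbb E\!\left[\int_Y^{X+Y'}p(s)\,ds\right]\ge\beta\,\mathbb E[X]+\psi(\beta).\tag{7}$$

*Equality holds if $X=\max\{Y,W\}$ with $a(\beta)\le W\le b(\beta)$.*

*Proof.* Both $Y$ and $Y'$ are at most $X+Y'$. The intervals $[Y,X+Y')$ and $[Y',X+Y')$ therefore cover a given point $s$ with the same probability, namely $\Pr[X+Y'>s]-\bar F(s)$. By Tonelli's theorem we may integrate over the second interval instead of the first. Independence then gives

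$$\mathbb E\!\left[\int_Y^{X+Y'}p(s)\,ds\right]=\mathbb E\!\left[\int_0^Xp(t+Y')\,dt\right]=\int_0^\infty g(t)\Pr[X>t]\,dt.$$

Subtracting $\beta\,\mathbb E[X]$ leaves $\int_0^\infty(g(t)-\beta)\Pr[X>t]\,dt$. Because

$$\bar F(t)\le\Pr[X>t]\le1,$$

this integrand is at least the integrand of (6), which proves (7).

Now let $X=\max\{Y,W\}$. For $t<a(\beta)$, we have $g(t)<\beta$ and $\Pr[X>t]=1$. For $a(\beta)<t<b(\beta)$, we have $g(t)=\beta$. For $t>b(\beta)$, we have $g(t)>\beta$ and $\Pr[X>t]=\bar F(t)$. In each range the two integrands agree. ∎

### B. From Cycles to Time Averages

Fix $\pi\in\Pi$. The law of large numbers, applied to its regeneration cycles, gives $S_n/n\to\tau$ almost surely, where

$$\tau=\frac{\mathbb E[S_{k_2}-S_{k_1}]}{\mathbb E[k_2-k_1]}$$

is the mean inter-sampling time. Unrolling the queue recursion gives $D_n=\max_{0\le k\le n}(S_k+Y_k+\cdots+Y_n)$. Almost surely, the $k$-th term equals $k\tau+(n-k)\mu+o(n)$, uniformly in $k\le n$. Thus

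$$S_n/n\to\tau,\qquad D_n/n\to\sigma:=\max\{\tau,\mu\}.\tag{8}$$

Both limits also hold in $L^1$. Indeed, $0\le S_n\le D_n\le S_{k_{n+1}}+Y_0+\cdots+Y_n$, and this upper bound divided by $n$ converges in $L^1$, so it is uniformly integrable. In particular, the constraint in (1) says that $\tau\ge m$.

**Lemma 2.** *For every $\pi\in\Pi$ and every admissible $\beta$,*

$$J(\pi)\ge\beta+\psi(\beta)/\sigma.\tag{9}$$

*Proof.* Put $X_i=B_{i+1}-B_i$. Then $X_i\ge Y_i$, $X_i$ has finite mean, and $X_i$ is independent of $Y_{i+1}$ by causality. On $[D_i,D_{i+1})$ the age is at least $t-B_i$, which runs from $Y_i$ to $X_i+Y_{i+1}$. Summing (7) over $0\le i<n$ gives

$$\mathbb E\!\left[\int_0^{D_n}p(\Delta_t)\,dt\right]\ge\beta\,\mathbb E[B_n]+n\psi(\beta),\tag{10}$$

where $\mathbb E[B_n]=\mathbb E[D_n]-\mu=n\sigma+o(n)$.

If $p$ is bounded by $M$, replacing $D_n$ by $n\sigma$ changes the left side of (10) by at most $M\,\mathbb E|D_n-n\sigma|=o(n)$. Dividing by $n\sigma$ and letting $n\to\infty$ proves (9).

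If $p$ is unbounded, choose $t_1$ with $p(t_1)\ge\beta$. For $M\ge|\beta|$, the value $\beta$ is admissible for the penalty $\min\{p,M\}\le p$, so the bounded case applies to it. As $M\uparrow\infty$, the corresponding integrands in (6) increase to the integrand for $p$. They are all at least $-|\beta|\mathbf 1_{[0,t_1]}$, so monotone convergence proves (9). ∎

Since some policy has finite cost, Lemma 2 with $\beta=0$ yields

$$\psi(0)=\int_0^\infty g(t)\bar F(t)\,dt<\infty.\tag{11}$$

It follows that $g$ is finite everywhere, so this need not be assumed. Indeed, finiteness is clear if $Y$ is bounded. Otherwise $\bar F$ is positive everywhere, and finiteness follows from (11) and the monotonicity of $g$.

**Lemma 3.** *A $\beta$-threshold policy $\pi$ with mean inter-sampling time $\tau$ has $J(\pi)=\beta+\psi(\beta)/\tau$.*

*Proof.* Here $\tau\ge\mu$, so $\sigma=\tau$, and Lemma 2 gives the lower bound. For the upper bound, let $Q_i=\int_{D_i}^{D_{i+1}}p(\Delta_t)\,dt$. This is a function of $(Y_i,W_i,Y_{i+1})$ and is therefore independent of $S_i$. By the equality case of Lemma 1,

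$$\mathbb E[Q_i]=\beta\tau+\psi(\beta).\tag{12}$$

The penalty incurred before $D_0$ is at most $\int_0^{Y_0+\delta}p(s)\,ds$. Since $p\le g$, its mean is at most $C=\psi(0)+\delta g(\delta)<\infty$. The interval $[D_i,D_{i+1})$ can meet $[0,T]$ only if $S_i\le T$, so

$$\mathbb E\!\left[\int_0^Tp(\Delta_t)\,dt\right]\le C+\big(\beta\tau+\psi(\beta)\big)\sum_{i\ge0}\Pr[S_i\le T].$$

Divide by $T$ and apply the elementary renewal theorem. ∎

### C. Proof of Theorem 1

Under $\pi_\beta$ we have $\mathbb E[D_{i+1}-D_i]=\tau$. By (12), equation (3) is therefore equivalent to $\psi(\beta)=0$. For any root, Lemmas 2 and 3 give $J(\pi)\ge\beta=J(\pi_\beta)$ for all $\pi\in\Pi$. This proves optimality. It also proves uniqueness, since every root equals $\inf_{\Pi}J$.

For existence, let $\beta_1=\psi(0)/\mu\ge0$. This is the mean of $g$ under the probability density $\bar F/\mu$, so $g(t)\ge\beta_1$ for some $t$. Hence every $\beta\in[0,\beta_1]$ is admissible. For these $\beta$, the integrand of (6) lies between $-\beta_1\mathbf 1_{[0,a(\beta_1)]}$ and $g\bar F$, so $\psi$ is finite and continuous on $[0,\beta_1]$ by dominated convergence. Finally,

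$$\psi(0)\ge0=\int_0^\infty(g(t)-\beta_1)\bar F(t)\,dt\ge\psi(\beta_1),$$

so $\psi$ has a root. ∎

### D. Proof of Theorem 2

If $L(a(\beta_0))>m$, the unconstrained optimum $\pi_{\beta_0}$ is feasible and hence solves (1).

Suppose that $L(a(\beta_0))\le m$. Since $L$ is continuous and unbounded, some $u\ge0$ satisfies $L(u)=m$. For any such $u$, the value $\beta=g(u)$ has $a(\beta)\le u\le b(\beta)$ and therefore satisfies (4).

Now take any $\beta$ satisfying (4). It is admissible because $a(\beta)\le L(a(\beta))\le m$. Let $\pi^*$ be a $\beta$-threshold policy with mean inter-sampling time $m$. This policy is feasible.

*Case 1: $\beta\ge\beta_0$.* Then $\psi(\beta)\le0$. Every feasible $\pi$ has $\sigma\ge\tau\ge m$, so Lemmas 2 and 3 give

$$J(\pi)\ \ge\ \beta+\frac{\psi(\beta)}{\sigma}\ \ge\ \beta+\frac{\psi(\beta)}{m}\ =\ J(\pi^*).\tag{13}$$

*Case 2: $\beta<\beta_0$.* Then $W_i\le b(\beta)\le a(\beta_0)$, so $\max\{Y_i,W_i\}\le\max\{Y_i,a(\beta_0)\}$. The left side has mean $m$ and the right side has mean at most $m$. They are thus equal almost surely, and $\pi^*$ coincides with the unconstrained optimum $\pi_{\beta_0}$.

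The policy in (a) has mean inter-sampling time $\lambda L(a(\beta))+(1-\lambda)L(b(\beta))=m$. The policy in (b) is a $g(u)$-threshold policy with mean inter-sampling time $L(u)=m$. Both are therefore optimal. ∎

### E. Proof of Theorem 3

Replace $p(t)$ by the non-decreasing step function $p(\lfloor t\rfloor)$. Under an integer-valued policy, deliveries occur only at integer times, so

$$\int_k^{k+1}p(\lfloor\Delta_t\rfloor)\,dt=p(\Delta_k),\qquad k=0,1,2,\ldots$$

Thus the integral in (3) becomes the stated sum. The continuous-time and discrete-time objectives also agree, because the $k=0$ term is bounded and the accumulated penalty is non-decreasing in $T$. The discrete-time problem is therefore problem (1) for the step penalty, restricted to integer-valued policies.

Since $Y$ is integer-valued, the step penalty has $g(t)=g(\lfloor t\rfloor)$. Hence $a(\beta)$ and $b(\beta)$ are integers or $\infty$, and they equal the corresponding infima over integers. The optimal policies of Theorem 1 and Theorem 2(a) are then integer-valued, so they remain optimal under the restriction.

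For part (b), let $\beta=g(u)$. Both $\lfloor u\rfloor$ and $\lceil u\rceil$ lie in $[a(\beta),b(\beta)]$. Since $L$ is affine between consecutive integers, $\mathbb E[L(W_i)]=L(u)=m$, and Theorem 2 applies. ∎

## VI. Conclusion

We have reproved the threshold sampling theorems of Sun and Cyr in their original setting. The expected penalty of a cycle is linear in the tail probability of the time between service starts, and threshold policies minimize the resulting integrand point by point. This gives the optimal value, the solution under a rate constraint, and the discrete-time results.

## References

[1] S. Kaul, R. D. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," in *Proc. IEEE ISIT*, 2015.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017. arXiv:1601.02284.

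[4] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," arXiv:1812.07241, 2018.

[5] J. Pan, A. M. Bedewy, Y. Sun, and N. B. Shroff, "Optimal sampling for data freshness: Unreliable transmissions with random two-way delay," arXiv:2201.02929, 2022.

[6] M. K. C. Shisher, Y. Sun, and I.-H. Hou, "Timely communications for remote inference," arXiv:2404.16281, 2024.

[7] A. Li, Y. İnce, and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624, 2026.

[8] S. Banerjee and S. Ulukus, "Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback," arXiv:2611.21547, 2026.

[9] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, no. 7, 1967.

[10] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, 2019. arXiv:1804.06139.

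[11] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. American Mathematical Society, 2001.

[12] R. Durrett, *Probability: Theory and Examples*, 4th ed. Cambridge University Press, 2010.
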